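# The Stability Threshold of Packet Rankings in Multi-hop Radio Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial routing with reactive hearing control in the radio model of Chlebus, Cholvi and Kowalski. Every link is up at least once in any $h\ge 2$ consecutive rounds, but a node learns whether a link was up only by trying it. We ask how much of the link rate $1/h$ can be attained by ranking packets, and we show that the answer is exactly $1/(2h-1)$.

Let each node rank packets by an arbitrary function of their injection rounds and itineraries, with ties only between packets injected a bounded time apart. For every rate above $1/(2h-1)$, there is a planar network of degree four on which every such policy is unstable for some burstiness. The bound is attained by Nearest-To-Source. With ties resolved permanently, Longest-In-System (LIS), Shortest-In-System, Nearest-To-Source and Furthest-To-Go all have threshold $1/(2h-1)$. This disproves the stated universal stability of LIS with permanent ties, which we recover when the routes use an acyclic set of links. If a node instead retries a packet until it is heard, the threshold of all four policies rises to $1/h$.

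## 1 Introduction

A radio node that transmits without a handshake does not know whether its recipient can hear it. Suppose that every link is usable at least once in any $h$ consecutive rounds. A node that insists on one link then succeeds within $h$ attempts. A node that turns to another link, because a more urgent packet has arrived, gives up this guarantee and may lose $h-1$ attempts. So one packet can cost a node $2h-1$ rounds: $h$ of its own, and $h-1$ taken from the packet it displaced.

Whether this loss can be sustained depends on the scheduling policy. Under Shortest-In-System (SIS), every injection displaces the packet being tried. Under Longest-In-System (LIS), no injection does, and one may expect the loss to be transient. More generally, one could design a ranking with deadlines, hop counts, batches or hashed values so that displacements are rare. We ask whether any ranking of packets can avoid the loss.

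**Related work.** Adversarial queueing is due to Borodin et al. [5] and Andrews et al. [3]. In wireline networks, LIS, SIS, Nearest-To-Source (NTS) and Furthest-To-Go (FTG) are stable at all rates below one [3]. Gamarnik [10] proved that NTS is also stable at rate one. Blesa et al. [4] considered packets of varying lengths, and Adler and Rosén [1] bounded the delays of LIS on acyclic networks.

Our model is that of Chlebus, Cholvi and Kowalski [7]. For reactive hearing control, they showed that changing the resolution of ties from round to round can block a node forever. They also showed that SIS is unstable at rate $1/(2h-4)$ for $h\ge4$. They stated that LIS with permanently resolved ties is universally stable [7, Theorem 6]. We refer throughout to the arXiv version of that paper and have not compared it with the journal version. The later work of Cholvi et al. [8] gives each link its own queue, so a node does not face this choice between links.

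LIS is known to be unstable in models where the adversary trades injections against link failures, by Àlvarez et al. [2], or against changing capacities, by Koukopoulos et al. [11]. Here, in contrast, every link is guaranteed a rate above the injection rate at all times. The former paper also rules out all greedy policies when the adversary may change priorities at will. In our setting the designer fixes them. Instability caused by switching between tasks goes back to Kumar and Seidman [12], and Dai et al. [9] showed that the stability of a stochastic network can depend on preemption.

**Our results.** We first show that LIS is unstable at rates arbitrarily close to $1/(2h-1)$, in executions without any ties (Theorem 1). Thus [7, Theorem 6] is false.

Our main result is that no other ranking does better (Theorem 2). The rank of a packet at a node may be any function of its injection round and itinerary, and it may be tailored to the network, the latency and the rate. We assume only that tied packets were injected a bounded time apart. The adversary chooses its burstiness after the ranking is fixed, as universal stability allows. The proof is a dichotomy. Either a single node can be made to hold back many packets, or there are arbitrarily long periods in which suitably chosen injections are ranked by age. In the second case, a ring of nodes can be made to block itself.

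We then prove matching stability results (Theorems 3–5). They adapt the wireline arguments of [3, 10] through one lemma that accounts for displacements. The same lemma shows that retrying a packet until it is heard removes the loss. For acyclic routes, LIS is stable up to rate $1/h$ without any such change (Theorem 6).

Section 2 describes the model and Section 3 gives the counterexample for LIS. Section 4 proves the general result, Section 5 the stability results, and Section 6 concludes. As in [7], our instability proofs specify directly when links are up. Appendix A produces the failures by actual pauses and collisions, at the cost of an additive constant in $2h-1$.

## 2 Technical Preliminaries

### 2.1 Model

A network is a finite simple graph with $n$ nodes, and each edge provides two directed links. Every packet has an *itinerary*, which is a simple path with at least one link. We write $d$ for the largest number of links on an itinerary. A packet injected or heard in round $t$ is available for transmission from round $t+1$. It is absorbed when it reaches its destination.

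In every round, a *transmission oracle* determines which links are *up*. A pause of a node is represented by all its outgoing links being down. The class $TO_h$ consists of the oracles under which each link is up at least once in any $h$ consecutive rounds. Throughout the paper,
$$h\ge2\qquad\text{and}\qquad F=2h-1 .$$

Hearing control is *reactive*. In each round, every node with an available packet selects one, without knowing which links are up. This *attempt* succeeds if the packet's next link is up, and otherwise the packet stays in the queue. The selection is made anew in each round, as in Figure 1(b) and Theorems 4 and 5 of [7]. The variant that does not reselect after a failure is treated in Section 5.

To define an oracle, it suffices to say which attempts fail, provided that no link fails in $h$ consecutive rounds. Declaring a link down exactly when an attempt on it fails then gives an oracle in $TO_h$.

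### 2.2 Rankings

A *header* is a pair $(s,P)$ of an injection round and an itinerary. It *passes* a node $v$ if $v$ is a node of $P$ other than the last.

**Definition 1.** A *ranking* of a network assigns to each node $v$ a total preorder $\preceq_v$ on the headers that pass $v$. We write $p\prec_v q$, and say that $p$ *precedes* $q$, if $p\preceq_v q$ holds and $q\preceq_v p$ does not. A policy *obeys* the ranking if each node $v$ always selects a $\preceq_v$-minimal available packet. The ranking has *bounded ties* if there is a number $\Gamma_0$ such that any two headers tied at a node have injection rounds at most $\Gamma_0$ apart.

The definition places no restriction on how ties are resolved. LIS and SIS obey rankings with bounded ties. So do NTS and FTG with ties resolved by age, earliest-deadline-first with any route-dependent offsets, LIS applied to batches of fixed duration, and any strict order on headers.

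Ties are resolved *permanently* if the packets at each node are linearly ordered, and the order of two packets does not change while both are there.

### 2.3 Network Stability

An adversary $\mathcal A(b,r)$ injects, in any interval $\tau$ of rounds, at most $r|\tau|+b$ packets whose itineraries contain any given node. A policy is *stable at rate $r$* if the number of queued packets is bounded in every execution, for every network, every burstiness $b$ and every oracle in $TO_h$. It is *universally stable* if it is stable at every rate $r\le1/h$.

An *episode* is a finite execution that starts from an empty network, has admissible injections, and has no link failing in $h$ consecutive rounds. The injections and failures in our episodes will not depend on how ties are resolved.

**Lemma 1.** *Fix a network, a policy and an adversary $\mathcal A(b,r)$ with $r>0$. Suppose that for all $M$ and $t_0$, some episode starts after round $t_0$ and ends with at least $M$ queued packets. Then the policy is unstable against $\mathcal A(b,r)$.*

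**Proof:** Run such episodes for $M=1,2,\dots$. After each one, stop injecting and keep all links up until the network is empty, and then for at least $b/r+F$ more rounds. If an interval meets several episodes, each gap between them pays for one additional term $b$. So the whole execution is admissible. ∎

For $k\ge3$, the network $G_k$ has nodes $v_i$ and $w_i$, with indices modulo $k$, and edges
$$v_iv_{i+1},\qquad v_iw_i,\qquad w_iv_{i+1}.$$
It is a planar ring of $k$ triangles, of maximum degree four. A *frame* is a block of $F$ consecutive rounds, which we call its *steps* $1,\dots,F$.

## 3 A counterexample for LIS

**Theorem 1.** *Let $k\ge3$ and $T=(k-1)F-1$. LIS is unstable in $G_k$ against $\mathcal A(k,k/T)$, regardless of how ties are resolved.*

**Proof:** For each $g\ge0$, inject in round $gT$ a *generation* of $k$ packets. Its $i$th packet has the itinerary
$$v_i,\ v_{i+1},\ w_{i+1},\ v_{i+2},\ w_{i+2},\ \dots,\ v_{i+k-1},\ w_{i+k-1}.$$
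These injections are admissible. Let generation $0$ cross its first links in round $1$, and let frame $1$ begin in round $2$.

We maintain the following invariant at the start of frame $g(k-1)+\ell$, for $1\le\ell\le k-1$. Each $v_i$ holds the packet of generation $g$ injected at $v_{i-\ell}$. All other queued packets belong to later generations and are at their sources.

In this frame, $v_i$ first selects its packet of generation $g$. We let it fail in steps $1,\dots,h-1$ and reach $w_i$ in step $h$. In the remaining $h-1$ steps, $v_i$ can only attempt the link to $v_{i+1}$.

- If $\ell<k-1$, all these attempts fail. The node $w_i$ holds its packet until step $F$ and then delivers it to $v_{i+1}$.
- If $\ell=k-1$, the packet is absorbed at $w_i$, and we let $v_i$ succeed in step $F$ only. This is round $(g+1)(T+1)+1$, so generation $g+1$ is already available. The node $v_i$ sends its packet of that generation to $v_{i+1}$.

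In both cases the invariant is restored. No link fails in $h$ consecutive rounds, and no node ever holds two packets of the same age.

Generation $g$ is injected in round $gT$ but leaves its sources in round $g(T+1)+1$. Hence the queues grow without bound. ∎

The rate $k/T$ tends to $1/(2h-1)$ as $k$ grows. It is strictly below $1/h$ for $k=3$ and $h\ge4$, and for $k=5$ and every $h\ge2$. The proof of [7, Theorem 6] relies on inequality (1) of that paper, which charges $h$ rounds to each older packet. In the execution above, each older packet in transit costs $2h-1$ rounds.

## 4 A general result

### 4.1 Holding packets at one node

Fix a ranking. A *contest* is a triple $\gamma=(v,P,Q)$ in which the itinerary $P$ passes $v$, the itinerary $Q$ starts at $v$, and the two leave $v$ by different links. There are finitely many contests. For a round $s$, define
$$\lambda(\gamma,s)=\min\{s'>s:\ (s,P)\preceq_v(s',Q)\},$$
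where the minimum of the empty set is $\infty$. The *shadow* of $(\gamma,s)$ is the set of rounds $t$ with $s<t<\lambda(\gamma,s)$. Every packet with itinerary $Q$ injected during this shadow precedes $(s,P)$ at $v$.

The shadows have *bounded overlap* if the number of pairs $(\gamma,s)$ whose shadows contain a round is bounded uniformly over all rounds.

**Lemma 2.** *If the shadows do not have bounded overlap, then every policy obeying the ranking is unstable against $\mathcal A(2,r)$, for every $r>1/F$.*

**Proof:** Choose an integer $K$ with $1/F+1/(KF)\le r$, and let $M$ and $t_0$ be given. Take a round $t$ that lies in sufficiently many shadows. By the pigeonhole principle, there are one contest $\gamma=(v,P,Q)$ and rounds
$$t_0<s_1<\dots<s_M<t,$$
all $s_i$ congruent modulo $KF$, such that $t$ lies in the shadow of every $(\gamma,s_i)$.

Inject a *victim* $(s_i,P)$ for each $i$. Inject a *blocker* $(s',Q)$ in every round $s'\in(s_1,t]$ with $s'\equiv s_1+1\pmod F$. These injections are admissible. The attempts of $v$ succeed exactly in the rounds $s'+h$, and all attempts of other nodes succeed. The episode ends with round $t$.

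Consider the blocker injected in round $s'$. A victim available in one of the rounds $s'+1,\dots,s'+h$ has $s_i<s'+h$ and $s_i\equiv s'-1\pmod F$. Hence $s_i<s'$, so $s'$ lies in the victim's shadow and the blocker precedes it. By induction on $s'$, the node $v$ selects this blocker in all these rounds, and the blocker leaves in round $s'+h$.

So no victim leaves $v$. The link of $Q$ fails at most $h-1$ times in a row. The link of $P$ is attempted only in round $s_1+1$ and in the stretches $s'+h+1,\dots,s'+F$, each of length $h-1$. The episode ends with $M$ victims in the network, and Lemma 1 applies. ∎

### 4.2 Orderly intervals

**Definition 2.** An interval $[a,a']$ of rounds is *$\Gamma$-orderly* if the following holds for every node $v$, every itinerary $Q$ starting at $v$, and every $t\in[a,a'-\Gamma]$. There is a round $s\in(t,t+\Gamma]$ such that $(s,Q)$ is preceded at $v$ by every header that passes $v$ and has its injection round in $[a,t]$.

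The next proof uses an extremal argument in the spirit of Brown's lemma on piecewise syndetic sets [6].

**Lemma 3.** *Suppose that every node has at least two neighbors, the ranking has bounded ties, and the shadows have bounded overlap. Then, for some $\Gamma$, there are arbitrarily long $\Gamma$-orderly intervals that start arbitrarily late.*

**Proof:** Let $q\ge0$ be the largest integer such that arbitrarily long finite intervals are contained in the shadows of $q$ distinct pairs. It exists because the overlap is bounded. By maximality, there is a $\Delta$ such that no interval of $\Delta$ rounds is contained in the shadows of $q+1$ pairs.

Let $J=[a,a']$ be contained in the shadows of $q$ pairs. By passing to suffixes, we can take $J$ as long and as late as we wish. If $s$ and $s+\Delta$ are in $J$, then no pair $(\gamma,s)$ is among these $q$ pairs, since its shadow does not contain $s$. Its shadow therefore cannot contain $[s+1,s+\Delta]$. This gives the following property.

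> $(*)$ For every contest $(v,P,Q)$ and every $s$ with $s,s+\Delta\in J$, there is $s'\in(s,s+\Delta]$ such that $(s,P)\preceq_v(s',Q)$.

We show that $J$ is $\Gamma$-orderly for $\Gamma=\Gamma_0+3\Delta$. Fix $v$, $Q$ and $t$ as in Definition 2. Let $p$ be a $\preceq_v$-maximal header among the finitely many that pass $v$ and are injected in $[a,t]$. Choose distinct one-link itineraries $\alpha$ and $\beta$ starting at $v$, such that $\alpha$ is not the first link of $Q$.

At least one of $\alpha$ and $\beta$ differs from the link by which $p$ leaves $v$. Starting with that one, repeated use of $(*)$ gives a chain
$$p\preceq_v f_1\preceq_v f_2\preceq_v\cdots$$
in which the itineraries of the $f_j$ alternate between $\alpha$ and $\beta$. The injection round increases by at least $1$ and at most $\Delta$ at each link of the chain. Stop at the first $f_j$ with itinerary $\alpha$ and injection round greater than $t+\Gamma_0$. That round is at most $t+\Gamma_0+2\Delta$.

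One more use of $(*)$, for the contest $(v,\alpha,Q)$, gives $p\preceq_v(s,Q)$ with $t+\Gamma_0<s\le t+\Gamma$. All uses of $(*)$ stay within $J$. The headers $p$ and $(s,Q)$ are injected more than $\Gamma_0$ rounds apart, so they are not tied. The maximality of $p$ completes the proof. ∎

### 4.3 Blocking a ring

In an orderly interval, we control the relative ranks of only a few injections, so packets have to be injected in large batches. A batch on its own leaves its source at a rate of at least $1/h$, whereas the blocking in Theorem 1 needs one packet per frame. We therefore use an earlier batch as a clock that slows down the next one.

**Lemma 4.** *Suppose that, for some $\Gamma$, a ranking of $G_k$ has arbitrarily long $\Gamma$-orderly intervals that start arbitrarily late. Then there is a $b$ such that every policy obeying the ranking is unstable against $\mathcal A(b,(1+4/k)/F)$.*

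**Proof:** Let $m=\max\{4\Gamma,4k\}$. Given an integer $L$, take a $\Gamma$-orderly interval $[a,a']$ with $a'\ge a+LmF$. We construct an episode that runs from round $a$ to round $a+LmF$.

*Injections.* For $x=0,1,\dots,L-1$, the node $v_x$ (index modulo $k$) receives four batches, in the order shown below. The packets in a batch have identical headers. The batch $B_0$ is omitted.

| Batch | Size | Itinerary |
|---|---|---|
| $B_x$ (blockers) | $m$ | $v_x,v_{x+1},w_{x+1},v_{x+2},w_{x+2},\dots,v_{x+k-2},w_{x+k-2}$ |
| $E_x$ (filler) | $1$ | $v_x,v_{x+1}$ |
| $C_x$ (clock) | $2m$ | $v_x,v_{x+1},w_{x+1}$ |
| $E'_x$ (filler) | $2k-1$ | $v_x,v_{x+1}$ |

Number the four batches $j=0,1,2,3$. Batch $j$ is injected in the round $s\in(t,t+\Gamma]$ that Definition 2 provides for its itinerary and for $t=a+xmF+j\Gamma$. In addition, for $0\le x<k$, we inject in round $a$ an initial batch $Z_x$ of $(2m+x)F$ packets with itinerary $v_x,w_x$.

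The intervals $(t,t+\Gamma]$ are disjoint and follow the order of the batches. This gives two properties.

- **(P1)** At its source, each non-initial batch is preceded by every earlier batch that passes that node.
- **(P2)** The four batches of index $x$ are injected in $(a+xmF,\ a+(x+1)mF]$.

*Admissibility.* Group the indices $x$ into blocks of $k$ consecutive values. In one block, a node $v_i$ lies on the itineraries of at most
$$(k-1)m+4(m+k)\le(k+4)m$$
packets, and a node $w_i$ on those of at most $km$ packets. By (P2), an interval $\tau$ contains injections from at most $|\tau|/(kmF)+2$ blocks. So the injections are admissible for the rate $(1+4/k)/F$ and the burstiness
$$b=2(k+4)m+(2m+k)F,$$
which does not depend on $L$ or $a$.

*The oracle.* For $f\ge0$, let frame $f$ start in round $a+(2m+f)F+1$. For $0\le x<k$, all attempts of $v_x$ before frame $x$ succeed. By (P1), the node spends exactly these rounds sending $Z_x$.

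From then on, the node goes through *turns* $y=x,x+k,x+2k,\dots$. Put $o_y=y(m+1)$. Turn $y$ consists of the following frames of the node $v_y$.

| Type | Frames $f$ | Steps in which attempts of $v_y$ succeed |
|---|---|---|
| blocked | $o_y-(k-1)m\le f<o_y-m$ | $h$ |
| metering | $o_y-m\le f<o_y$ | $h-1,\ h,\ F$ |
| draining | $o_y\le f<o_y+m+k$ | $h-1,\ F$ |

For $y<k$, we keep only the frames $f\ge y$. In particular, turn $0$ is only draining, and turn $1$ begins with its metering frames. Since $o_{y+k}-(k-1)m=o_y+m+k$, each turn of a node begins when the previous one ends. Attempts of the nodes $w_i$ succeed exactly in step $F$ of each frame.

By (P2), the batches of index $y$ are available before the metering frames of turn $y$ begin, or before frame $0$ if $y=0$.

*The execution.* Call a queued packet *foreign* if it is not at its source. We claim that the frames of turn $y$ proceed as follows.

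1. In a blocked frame, exactly one foreign packet is available at $v_y$. It is available from step $1$ and belongs to some $B_x$ with $x<y$. It reaches $w_y$ in step $h$, where it is either absorbed or passed to $v_{y+1}$ in step $F$. No other packet leaves $v_y$.
2. In a metering frame, exactly two foreign packets become available at $v_y$, in steps $1$ and $h$. Both belong to $C_{y-1}$, and they are sent to $w_y$ in steps $h-1$ and $h$. A packet of $B_y$ is sent in step $F$.
3. In a draining frame, no foreign packet is available at $v_y$. Over these $m+k$ frames, the node sends the $2(m+k)$ packets of $E_y$, $C_y$ and $E'_y$, in this order.

We use induction on rounds. During turn $y$, the non-foreign packets at $v_y$ have indices at least $y$, since earlier turns have removed the others. By (P1), the foreign packets named in the claim precede them, and they themselves are served in the order of their batches. So the stated arrivals, together with the oracle, force the stated departures. It remains to check that the departures produce exactly the stated arrivals.

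First consider the blockers. For $0\le j<m$, the $j$th packet of $B_x$ leaves its source in step $F$ of frame $o_x-m+j$. It then advances by one triangle per frame. For $1\le\ell\le k-2$ and $y=x+\ell$, it becomes available at $v_y$ at the start of frame
$$o_x-m+j+\ell\;=\;o_y-(\ell+1)m+j .$$
As $j$ and $\ell$ vary, these numbers run through the blocked frames of turn $y$ exactly once. For $y<k$, the condition $x\ge1$ means $\ell\le y-1$. This selects exactly the blocked frames $f\ge o_y-ym=y$, which are those we kept.

Next consider the clock. The filler $E_x$ leaves in step $h-1$ of frame $o_x$. So the packets of $C_x$ leave in step $F$ of the frames $o_x,\dots,o_x+m-1$, and in step $h-1$ of the frames $o_x+1,\dots,o_x+m$. They become available at $v_{x+1}$ in steps $1$ and $h$ of the frames $o_x+1,\dots,o_x+m$. These are exactly the metering frames of turn $x+1$.

Fillers and initial packets are absorbed after one link, so there are no other foreign packets. The claim follows.

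*Latency.* In a blocked frame, the link to $w_y$ fails in steps $1,\dots,h-1$, and the link to $v_{y+1}$ fails at most in the last $h-1$ steps. The next frame is blocked or metering, so it begins with an attempt on the link to $w_y$. In metering and draining frames, at most $h-1$ steps precede or separate successes, and the last step is a success. A node $w_i$ makes attempts only in steps $h+1,\dots,F$. Hence no link fails in $h$ consecutive rounds.

*Growth.* By round $a+LmF$, all batches have been injected and frame $Lm$ has not begun. The batch $C_x$ is therefore still at its source whenever $x<L$ and $x(m+1)\ge Lm$. There are $\lfloor L/(m+1)\rfloor$ such indices. Since $L$ and $a$ can be arbitrarily large, Lemma 1 applies. ∎

**Theorem 2.** *Let $h\ge2$ and $k\ge3$. For every ranking of $G_k$ with bounded ties, there is a $b$ such that every policy obeying the ranking is unstable in $G_k$ against*
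$$\mathcal A\Bigl(b,\ \frac{1+4/k}{2h-1}\Bigr).$$

**Proof:** If the shadows do not have bounded overlap, use Lemma 2. Otherwise, use Lemmas 3 and 4. ∎

For $k=9$, this rate is below $1/h$ for every $h\ge2$. So a single network with 18 nodes witnesses that no such policy is universally stable.

Some assumption on ties is necessary. Every policy obeys the ranking in which all headers are tied, and we show next that universally stable policies exist.

## 5 Stability results

We consider two versions of each of LIS, SIS, NTS and FTG.

- The *plain* version selects in every round and resolves ties permanently. For it, put $c=2h-1$.
- The *persistent* version keeps selecting the same packet until it is heard, and only then consults the policy again. Ties may be resolved arbitrarily. For it, put $c=h$.

A set $S$ of packets is *leading* at $v$ if the policy prefers each of its members at $v$ to each non-member.

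**Lemma 5.** *Let $S$ be leading at $v$, and suppose that some packet of $S$ is available at $v$ in each of $\ell$ consecutive rounds. Let $N$ be the number of packets of $S$ available at $v$ in some of these rounds. Let $M$ be the number of those that have not left by the end. Then*
$$\ell+hM\le c(N+2).$$

**Proof:** Split the rounds into maximal runs in which the same packet is selected. A run that ends with a success has at most $h$ rounds, and any other run has at most $h-1$.

In the plain version, all selected packets are in $S$, so $N-M$ runs end with a success. Any other run is the last one, or ends because a preferred packet has just become available. That packet is in $S$, and at most $N-1$ packets of $S$ become available after the first round. Thus $\ell\le h(N-M)+(h-1)N$.

In the persistent version, every run except possibly the first and the last delivers a packet of $S$. Thus $\ell\le h(N-M+2)$. ∎

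### 5.1 Longest-In-System and Shortest-In-System

**Theorem 3.** *Both versions of LIS and SIS are stable at every rate $r<1/c$.*

**Proof:** Put $\varepsilon=1-cr$. It suffices to bound the delays. Consider a packet $p$ injected in round $s$. Let $x_i$ be its age when it crosses its $i$th link, with $x_0=0$.

For SIS, the packets injected in round $s$ or later form a leading set. Suppose that $p$ is available at its $i$th node at age $x$. Lemma 5 gives $x-x_{i-1}\le c(rx+b+2)$. Hence
$$x_i\le\frac{x_{i-1}+c(b+2)}{\varepsilon},$$
and the delay is bounded in terms of $b$, $c$, $d$ and $\varepsilon$.

For LIS, let $A=\lceil(dc(b+2)+1)/\varepsilon^{d}\rceil$. We show by induction on $s$ that every delay is at most $A$. The packets injected in round $s$ or earlier form a leading set. Suppose that $x_{i-1}\le A-1$. By the inductive hypothesis, the members of this set that are available after round $s+x_{i-1}$ were injected in the $A-x_{i-1}$ rounds ending with $s$. Lemma 5 gives
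$$x_i-x_{i-1}\le c\bigl(r(A-x_{i-1})+b+2\bigr),$$
that is, $A-x_i\ge\varepsilon(A-x_{i-1})-c(b+2)$. By induction on $i$, we obtain $A-x_i\ge\varepsilon^iA-ic(b+2)\ge1$ for all $i\le d$. ∎

### 5.2 Nearest-To-Source and Furthest-To-Go

**Theorem 4.** *Both versions of NTS and FTG are stable at every rate $r\le1/c$. In particular, their persistent versions are universally stable.*

**Proof:** For NTS, let the *level* of a packet be the number of links it has crossed. For FTG, let it be $d$ minus the number of links it has yet to cross. Levels lie in $\{0,\dots,d-1\}$ and increase with each hop, and lower levels are preferred.

We construct a bound $H_j$ on the number of packets of level at most $j$ at the start of any round, beginning with $H_{-1}=0$. Let $S$ be the set of packets whose level at $v$ is at most $j$. Suppose that one of them is available at $v$ in round $t$. Let $[t_0,t]$ be the maximal interval ending at $t$ throughout which this is so, and let $\ell$ be its length.

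Consider a packet of $S$ available at $v$ during this interval. Either it was injected in $[t_0-1,t-1]$, or it was at another node at the start of round $t_0-1$, with level at most $j-1$. So $N\le H_{j-1}+r\ell+b$. Since $cr\le1$, Lemma 5 yields
$$hM\le c(H_{j-1}+b+2).$$
At most $M+1$ packets of $S$ are available at $v$ in round $t$. We can therefore take $H_j=n\bigl(1+(c/h)(H_{j-1}+b+2)\bigr)$. ∎

**Theorem 5.** *The plain versions of LIS, SIS, NTS and FTG are stable at every rate below $1/(2h-1)$ and unstable at every rate above it. The largest rate at which a policy obeying a ranking with bounded ties can be stable in all networks is exactly $1/(2h-1)$.*

**Proof:** Stability follows from Theorems 3 and 4, and the instability of LIS from Theorem 1. For each of the other policies, $G_3$ has a contest $(v,P,Q)$ all of whose shadows are infinite:

- for SIS, let $P$ and $Q$ both have one link;
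- for NTS, let $P$ start at a neighbor of $v$;
- for FTG, let $P$ have one link and $Q$ have two.

Lemma 2, which does not assume bounded ties, then gives instability.

Theorem 2 gives the upper bound in the last statement. It is attained by NTS with ties resolved by age and then permanently, by Theorem 4. ∎

### 5.3 Acyclic routes

The instability of SIS needs only one transmitting node. That of LIS needs a cycle, as we now show. Without cycles, we obtain a delay bound of the form stated in [7, Theorem 6].

**Theorem 6.** *Suppose that the links used by the itineraries form an acyclic digraph whose longest path has $D$ links. Against $\mathcal A(b,r)$ with $r\le1/h$, plain LIS delivers every packet within $D(hb+1)$ rounds.*

**Proof:** Let the *depth* of a node be the length of a longest directed path ending at it. We show by induction on $i$ that packets leave a node $v$ of depth $i$ at age at most $(i+1)(hb+1)$. By the inductive hypothesis, they reach $v$ at age at most $i(hb+1)$.

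Let $p$ be available at $v$ in round $t$. Let $t^*\le t$ be the last round in which $v$ selects a packet $q$ that has just become available. The first round of the current busy period is such a round, so $v$ is busy throughout $[t^*,t]$.

In each round of $(t^*,t]$, the selected packet was already available in the previous round. So the selection changes only after a success, and never to an older packet. Write $s_p$ and $s_q$ for the injection rounds of $p$ and $q$. Every packet selected in $[t^*,t]$ was injected in $[s_q,s_p]$ and is selected at most $h$ times. Therefore
$$t-t^*+1\le h\bigl(r(s_p-s_q+1)+b\bigr)\le s_p-s_q+1+hb .$$
Since $t^*-1-s_q\le i(hb+1)$, we obtain $t-s_p\le(i+1)(hb+1)$. Transmitting nodes have depth at most $D-1$, and the bound follows. ∎

## 6 Conclusions

With reactive hearing control, rankings with bounded ties cannot avoid losing $h-1$ rounds per packet in the worst case, whereas remembering the packet being tried removes the loss. Table 1 collects the results.

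| Policy | Stable for | Unstable for |
|---|---|---|
| Any policy obeying a ranking with bounded ties | depends on the ranking | $r>1/(2h-1)$ |
| Plain LIS and SIS | $r<1/(2h-1)$ | $r>1/(2h-1)$ |
| Plain NTS and FTG | $r\le1/(2h-1)$ | $r>1/(2h-1)$ |
| Plain LIS, acyclic routes | $r\le1/h$ | $r>1/h$ |
| Persistent LIS and SIS | $r<1/h$ | $r>1/h$ |
| Persistent NTS and FTG | $r\le1/h$ | $r>1/h$ |

*Table 1: Stability with reactive hearing control. Rates above $1/h$ overload a single link.*

Theorem 2 does not cover rankings chosen with knowledge of the burstiness, or random rankings hidden from the adversary. Nor does it cover priorities that change with time, or that use a packet's arrival time at the node other than to resolve ties. We leave the thresholds of these classes open.

## Appendix A. Implementing the oracle with collisions

A *transmission schedule* only tells each node, in each round, whether it may transmit. A link $(v,u)$ is up if $v$ may transmit while $u$ and all other neighbors of $u$ must pause. We show that Theorem 2 survives in this setting, with every failure caused by a pause or a collision.

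**Theorem 7.** *There is an absolute constant $\kappa$ such that, for every $h\ge2\kappa$, some network of maximum degree ten has the following property. Every policy obeying a ranking with bounded ties is unstable at rate $1/(2h-3\kappa)$ under some transmission schedule with link latency at most $h$.*

**Proof:** Replace each directed link $(v,u)$ of $G_k$ by a path $v,y,u$ through its own new *relay* $y$. Attach to each relay eight new paths $y,z,z'$, and call the nodes $z$ *jammers*. The maximum degree is ten, so we can color the nodes with 101 colors such that nodes within distance two get different colors.

Put $\kappa=202$ and group the rounds into *phases* of $\kappa$ rounds. In the first half of a phase, the original nodes may transmit, one color class per round. In the second half, the new nodes do the same. Under this basic schedule, every link is up in its sender's round.

Let $g=\lfloor h/\kappa\rfloor\ge2$. We simulate an execution in $G_k$ with latency $g$, using one phase for each round. Itineraries are routed through the relays, and packets are injected in the last round of the corresponding phase. A relay forwards a packet in the phase in which it receives it.

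The given ranking thus induces a ranking of $G_k$ with bounded ties. Take the unstable execution that Theorem 2 constructs for it. We reproduce each maximal run of consecutive failures on a link $(v,u)$ as follows.

- For the first and the last failure of the run, a jammer of the link's relay may also transmit in the round of $v$. It sends to $z'$ a packet injected at the end of the preceding phase. This causes a collision at the relay and affects no other link out of an original node.
- For all other failures of the run, $v$ is told to pause.

A link out of $v$ is now down only during a run of its own failures, or strictly inside a run of another link out of $v$. Each such stretch has at most $g-1$ phases, and the link is up in the phases immediately before and after it. Links out of new nodes are up in every phase. Hence the latency is at most $\kappa g\le h$.

In the episodes of Lemmas 2 and 4, each link has at most two runs of failures per frame of $2g-1$ rounds. Distinct episodes are at least a frame apart. So a link needs at most eight collisions in any $2g-1$ consecutive phases. Using its eight jammers in rotation, each jammer receives at most one packet in that time.

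All injections are therefore admissible, with some fixed burstiness, for the rate
$$\frac{1+4/k}{\kappa(2g-1)} .$$
Since $\kappa(2g-1)>2h-3\kappa$, this rate is at most $1/(2h-3\kappa)$ for large $k$. At the ends of phases, the queues of the original nodes equal those of the simulated execution, so they are unbounded. ∎
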